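# The exact trade-off between memory and measurements for stable sparse reconstruction in the adaptive filtering framework

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive filtering approach to compressive sensing, the rows of the sensing matrix are fed cyclically to a filter with limited memory. This paper determines how many measurements the best such filter needs. The matrix is Gaussian, the signal has $K=N^\theta$ nonzero entries out of $N$, and the noise level is an arbitrarily small positive constant. Suppose that the memory in bits times the number of periods is $N^{b+o(1)}$, where $1\le b<1+\theta$. We prove that stable reconstruction of a worst-case signal has the sharp threshold

$$M=\frac{2K\ln(N/K)}{1+\ln(1/\rho)},\qquad \rho=\min\Big\{1,\frac{1+\theta-b}{1-\theta}\Big\}.$$

The lower bound is unconditional and allows arbitrary update rules. It is attained with a constant number of periods, using exhaustive search when $\rho<1$. Thus the basis pursuit threshold is optimal up to a budget of $K^{2+o(1)}$, and order $K\ln N$ measurements remain necessary whenever the budget is polynomially smaller than the matrix. For signals with equal magnitudes, the threshold is $2\rho K\ln(N/K)$.

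## 1 Introduction

### 1.1 Overview of the Problem

Compressive sensing (CS) seeks a $K$-sparse vector $s\in\mathbb R^N$ from

$$y=As+v\in\mathbb R^M. \tag{1}$$

Here $\|s\|=1$, the entries of $A$ are independent $\mathcal N(0,1)$, and $v\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. Write $\lambda=\ln(N/K)$. For very sparse signals, basis pursuit (BP) needs about $2K\lambda$ measurements [2]. At small noise, exhaustive search needs only a small fraction of this number [3].

Jin, Gu and Mei [1] treated (1) as a system identification problem. Their filters read one row at a time and reuse the rows cyclically, one sweep being called a period. In their experiments these filters needed fewer measurements than BP, and they left the required number of measurements open. We ask this question for the whole framework: how many measurements does the best filter need, given its memory and its number of periods?

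### 1.2 Reconstruction with Limited Resources

Earlier results fall into three groups.

**Streaming algorithms.** Multistage mirror descent attains CS rates up to constant and logarithmic factors [4]. Bayesian online and mini-batch methods are analyzed in [5], [6]. These works consume fresh rows.

**Restricted classes of algorithms.** Overlap gaps [7] and low-degree polynomials [8] give evidence of hardness below the BP scale. When $K$, $M$ and $N$ are proportional, message passing is optimal among first order methods with a fixed number of steps [9]. These results do not cover arbitrary filters.

**Memory lower bounds.** Steinhardt and Duchi [10] obtained rates for sparse regression with less memory than the dimension. One-pass bounds for accurate dense regression were proved in [11] and strengthened in [12]. Multi-pass bounds are known for tensor problems [13] and for detecting planted structures [14]. To our knowledge, none of these results gives the measurement threshold of CS with reused rows, or its dependence on a memory between $N$ and $MN$.

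### 1.3 Our Work

We determine this threshold, including its constant, for $K=N^\theta$ and fixed $\sigma>0$. When $\rho<1$, the hard signals have two parts that protect each other. The small coefficients cannot be confined to a set of columns that fits in memory, so they act as noise for the large ones. The large coefficients cannot be decoded in that noise, so they cannot be cancelled to uncover the small ones. The main task is to show that repeated periods do not break this deadlock.

Several tools are borrowed. The passage from memory to communication is from [15]. High moments of likelihoods are used in [16], [11], and posterior replicas with Gram determinants in [12]. Revealing random coordinates to remove correlations is the pinning method [17], [18]. Our truncated second moment follows [3]. Sectioned signals with exponential, or exponential and then flat, powers come from superposition codes [19], [20]. The two algorithms adapt iterated screening [21] and stagewise thresholding [22].

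Section 2 gives the model and the algorithms. Section 3 states the theorems, Section 4 evaluates the thresholds, and Section 5 concludes. The proofs are in the appendices.

## 2 Our Algorithms

### 2.1 The adaptive filtering framework

A *filter with $S$ bits and $p$ periods* reads the pairs (row of $A$, entry of $y$) in cyclic order $p$ times. After each pair it replaces its $S$-bit state by a measurable function of the state, the pair and the time. Its estimate $\hat s$ is a function of the final state. Randomization is allowed, and computation within an update is unrestricted.

In finite precision, $l_0$-LMS and fixed-window $l_0$-EFWLMS [1] are such filters with $S=N^{1+o(1)}$.

Fix $\theta\in(0,1)$, $b\in[1,1+\theta)$ and $\alpha>0$. Let $N\to\infty$ with

$$K=\lfloor N^\theta\rfloor,\quad M=\lceil2\alpha K\lambda\rceil,\quad \rho=\min\Big\{1,\frac{1+\theta-b}{1-\theta}\Big\},\quad \alpha_*=\frac1{1+\ln(1/\rho)}. \tag{2}$$

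### 2.2 Based on screening and search

Suppose that $b\ge2\theta$. The filter can then store $N_0=\lceil N^{b-\theta}\ln^3N\rceil$ columns. For a set $F$ of columns, let $z_F$ be the least squares residual of $y$ on $A_F$. For a small constant $\eta>0$, define the cost

$$\Phi(F)=\frac M2\ln\frac{\|z_F\|^2}{M}+(1+\eta)\lambda|F|.$$

**Method 1.**

1. Initialize $F=\emptyset$.
2. In one period, compute $A^{\rm T}z_F$. Let $\mathcal L$ consist of $F$ and the indices of the $N_0$ entries of largest magnitude.
3. In a second period, store $y$ and $A_{\mathcal L}$.
4. Find $F'\subseteq\mathcal L$ with $|F'|\le K$ that minimizes $\Phi$.
5. If $\Phi(F')<\Phi(F)-\eta M$, set $F=F'$ and return to step 2. Otherwise output the least squares fit on $F$.

### 2.3 Based on thresholding

If $b<2\theta$, even the columns in the support do not fit in memory. The following method needs only $O(N)$ words.

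**Method 2.**

1. Initialize $w=0$.
2. In one period, compute $z=y-Aw$ and $A^{\rm T}z$.
3. For each $c$ with $(A^{\rm T}z)_c^2>2(1+\eta)\lambda\|z\|^2$, add $(A^{\rm T}z)_c/M$ to $w_c$.
4. Repeat steps 2 and 3 for $O(\ln(2+1/\sigma))$ periods, and output $w$.

### 2.4 Discussion

- **Memory.** With $O(\ln N)$ bits per word, Method 1 uses $N^{b+o(1)}$ bits and Method 2 uses $N^{1+o(1)}$ bits.
- **Periods.** For both methods, the number of periods does not grow with $N$.
- **Computation.** Method 2 costs $O(MN)$ operations per period. Step 4 of Method 1 is an exhaustive search, and we make no claim that its threshold is attainable in polynomial time.

## 3 Performance Analysis

**Theorem 1.** *Assume (1) and (2), with $\sigma>0$ fixed. Let $s$ range over the $K$-sparse unit vectors.*

*(a) If $\alpha>\alpha_*$, there are a constant $C=C(\theta,b,\alpha)$ and filters with $S\le N^{b+o(1)}$ and $p\le C\ln(2+1/\sigma)$ such that*

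$$\sup_s P\{\|\hat s-s\|^2>C\sigma^2\}\to0 .$$

*(b) If $\alpha<\alpha_*$ and $D<\rho$, every sequence of filters with $pS\le N^{b+o(1)}$ satisfies*

$$\inf_s P\{\|\hat s-s\|^2\le D\}\to0 .$$

Above the threshold the squared error is proportional to the noise power. Below it, the error has a floor that does not depend on $\sigma$.

**Theorem 2.** *Let $s$ instead range over the vectors with $K$ nonzero entries equal to $\pm K^{-1/2}$. Then Theorem 1 holds with $\alpha_*$ replaced by $\rho$, and part (b) holds for every $D<1$.*

Parts (a) are proved in Appendix A, and parts (b) in Appendices B–D.

The formula for $\alpha_*$ has a simple interpretation. Screening finds a coefficient once its square exceeds $2\rho\lambda/M$. Hiding a fraction $x$ of the energy therefore takes $xM/(2\rho\lambda)$ coefficients. The other coefficients resist exhaustive search in noise of power $x$ only if they number at least $(M/2\lambda)\ln(1/x)$. The sum of the two counts is smallest at $x=\rho$, where it equals $M/(2\alpha_*\lambda)$.

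Solving $\alpha=\alpha_*$ for $b$ gives a bound on the number of periods.

**Corollary 1.** *Let $\alpha<1$ and $0\le a<\theta-(1-\theta)\exp(1-1/\alpha)$. There is $D>0$ such that, for every fixed $\sigma>0$, all filters with $N^{1+o(1)}$ bits and $N^{a+o(1)}$ periods satisfy $\inf_sP\{\|\hat s-s\|^2\le D\}\to0$.*

**Comment 1.** When $\rho<1$, we have $\rho<\alpha_*$. Signals with equal magnitudes are then strictly easier than the worst case.

**Comment 2.** Positive noise is necessary in Theorem 2(b). Without noise, one exact row almost surely determines a signal from a given finite set.

## 4 Numerical Values

The table evaluates the thresholds for $K=\sqrt N$, in units of $2K\ln(N/K)$. The matrix then has $N^{1.5+o(1)}$ entries. These are values of the formulas, and no simulations were run.

| Memory × periods | $N$ | $N^{1.1}$ | $N^{1.25}$ | $N^{1.4}$ | $N^{1.49}$ |
|---|---|---|---|---|---|
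| Worst case | 1 | 0.818 | 0.591 | 0.383 | 0.204 |
| Equal magnitudes | 1 | 0.8 | 0.5 | 0.2 | 0.02 |

For example, a linear-memory filter that halves the BP count for worst-case signals needs more than $N^{0.31}$ periods. This does not conflict with the experiments in [1], which use Gaussian amplitudes at a fixed size.

## 5 Conclusion

For Gaussian matrices, polynomial sparsity and fixed positive noise, the measurement threshold of the adaptive filtering framework is an explicit function of memory times periods. It equals the BP threshold up to $K^2$, and decreases to zero only logarithmically as the exponent approaches that of the whole matrix.

Three questions remain open: noiseless measurements of signals with continuous amplitudes, other matrix ensembles, and whether the same threshold can be attained with little memory and many periods.

## Appendix A: Proof of Theorems 1(a) and 2(a)

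Let $\Gamma$ be a set of $K$ indices containing the support, and put $e(F)=\sigma^2+\|s_{F^c}\|^2$. All statements in this appendix hold with probability $1-o(1)$, uniformly in $s$.

We use the following bound [23]. For $t\le d$, the singular values of a $d\times t$ standard Gaussian matrix are within $\sqrt t+x$ of $\sqrt d$, except with probability $2\exp(-x^2/2)$. Note also that $K=o(M)$, and that $\binom Nt\le\exp(t\lambda+O(K))$ for $t\le K$.

**(F1)** For any given $t_N=o(K)$, all matrices $M^{-1/2}[A_{\Gamma\cup E},v/\sigma]$ with $|E|\le t_N$ have singular values $1+o(1)$. This is a union bound.

**(F2)** For all $|F|\le K$,

$$\frac M2\ln\frac{\|z_F\|^2}M\ge\frac M2\ln e(F)-\lambda|F\setminus\Gamma|-o(M).$$

For $F\subseteq\Gamma$, (F1) gives equality up to $o(M)$. Otherwise let $t=|F\setminus\Gamma|$ and $d=M-|F|$. The ratio $\|z_F\|^2/\|z_{F\cap\Gamma}\|^2$ has law ${\rm Beta}(d/2,t/2)$. Its moment of order $1-d/2$ is ${\rm B}(1,t/2)/{\rm B}(d/2,t/2)=\exp(o(M))$. Markov's inequality and a union bound give the claim.

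**(F3)** If $b\ge2\theta$, then for every $z$, fewer than $N_0$ indices satisfy $(A^{\rm T}z)_c^2>2(1+\eta)\rho\lambda\|z\|^2$.

Indeed, for a fixed unit $z$, the number of indices with $(A^{\rm T}z)_c^2>2\rho\lambda$ is binomial with mean $O(N^{b-\theta})$. It reaches $N_0$ with probability at most $\exp(-N_0)$. Since $N_0\gg M\ln N$, we can take a union bound over a $1/N$-net of the sphere. All columns have norm at most $2\sqrt M$, so the claim extends to every $z$.

**Method 1.** By (F2), $\Phi\ge M\ln\sigma-o(M)$, while $\Phi(\emptyset)=\frac M2\ln(1+\sigma^2)+o(M)$. This bounds the number of periods.

Comparing a minimizer $F$ with $F\cap\Gamma$ gives $\eta\lambda|F\setminus\Gamma|=o(M)$. Hence (F1) applies to every set visited. Let $F$ be the output set and $e=e(F)$. With vector errors measured in Euclidean norm,

$$\hat s=s_F+o(1),\qquad \|z_F\|^2/M=e+o(1),\qquad A_\Gamma^{\rm T}z_F/M=s_{F^c}+o(1).$$

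Let $G=\mathcal L\cap\Gamma$ in the last round, and put $e'=e(G)$, $K_1=|G\setminus F|$ and $K_2=|\Gamma\setminus G|$. The stop condition and (F3) give, respectively,

$$\ln\frac e{e'}\le\frac{(1+\eta)K_1}{\alpha K}+2\eta+o(1),\qquad e'-\sigma^2\le\frac{(1+\eta)\rho K_2}{\alpha K}\,e+o(1). \tag{3}$$

Put $x=e'/e$. Since $K_1+K_2\le K$,

$$\frac1{\alpha_*}\le\ln\frac1x+\frac x\rho\le\frac{1+\eta}\alpha+2\eta+\frac{\sigma^2}{\rho e}+o(1).$$

For $\alpha>\alpha_*$ and small $\eta$, this forces $e\le C\sigma^2$.

For equal magnitudes, $e'-\sigma^2=K_2/K$ and $e\le1+\sigma^2$. If $\alpha>\rho$ and $\eta,\sigma$ are small, the second inequality in (3) gives $K_2=o(K)$. The first then gives $e\le C\sigma^2$. For larger $\sigma$, the bound $e\le1+\sigma^2$ suffices.

**Method 2.** Here $\rho=\alpha_*=1$. Take $1+\eta<\alpha$. Assume inductively that $\|w\|=O(1)$, and that $w_{\Gamma^c}$ has $o(K)$ nonzero entries and norm $o(1)$. By (F1), $z$ is within $o(\sqrt M)$ of $V={\rm span}(A_\Gamma,v)$, and $\|z\|^2/M=\sigma^2+\|s-w\|^2+o(1)$.

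For fixed $\zeta\in(0,1)$, all sets $E\subseteq\Gamma^c$ of size $\lceil\zeta K\rceil$ satisfy $\|P_VA_E\|^2\le2\zeta K\lambda+o(M)$ and $\|A_E\|^2=O(M)$. Thus $\|A_E^{\rm T}z\|^2\le(2\zeta K\lambda+o(M))\|z\|^2$. It follows that only $o(K)$ indices outside $\Gamma$ are selected.

By (F1), the update equals $s-w+o(1)$ on the selected indices, which preserves the inductive assumption. The unselected indices in $\Gamma$ are below the threshold, so

$$\|s-w_{\rm new}\|^2\le\frac{1+\eta}\alpha\big(\sigma^2+\|s-w\|^2\big)+o(1).$$

Iterating proves the claim.

**Rounding.** For a fixed unit vector $x$, the vector $[A_F,y]x$ has norm below $2/N$ with probability at most $(O(1)/N)^M$. A net argument shows that all matrices $[A_F,y]$ with $|F|\le K$ have singular values in $[1/N,N]$. Words of $O(\ln N)$ bits therefore cause errors that the estimates above absorb. ∎

## Appendix B: Reduction of the Lower Bounds

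Raising $b$ to $2\theta$ if necessary does not change $\rho$, so assume $b\ge2\theta$. Let $\phi>0$ be a small constant.

A randomized filter can add noise to $y$. After lowering the noise and rescaling, we may therefore assume $\sigma\le\phi$ and $\|s\|^2=1-\sigma^2$. We bound the success probability under a prior, so we may then fix the filter's randomness.

### B.1 The hard signals

Form $K$ sections of $\lfloor N/K\rfloor$ columns each. Section $i$ contains one nonzero entry $\gamma_i>0$ at an independent uniform position $c_i$. For $G\subseteq[K]$, let $s_G$ be the part of $s$ in these sections, and let $q_G=\sum_{i\in G}\gamma_i^2$.

For Theorem 1(b), write $\alpha=(1-\kappa)\alpha_*$ and set

$$\gamma_i^2=\frac{1-\sigma^2}{\alpha_*}\int_{(i-1)/K}^{i/K}\max\{\exp(-x/\alpha_*),\rho\}\,dx .$$

The *head* is $H=\{i\le\lceil(1-\alpha_*)K\rceil\}$. The other $K'$ sections form the *tail*. They have a common amplitude $\gamma$ and total energy $\rho(1-\sigma^2)+o(1)$.

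For Theorem 2(b), write $\alpha=(1-\kappa)\rho$, take equal amplitudes, and let $H=\emptyset$.

In both cases $M\gamma_i^2/2\le(1-\kappa+o(1))\lambda$ for every $i$. Moreover,

$$\frac{M\gamma^2}2\le(1-\kappa+o(1))\rho\lambda,\qquad \frac M2\ln\frac1{1-q_G}\le(1-\kappa)|G|\lambda+o(M)\quad(G\subseteq H). \tag{4}$$

The second bound holds because $q_G\le1-\exp(-|G|/(\alpha_*K))+O(1/K)$.

### B.2 Removing the measurements

Let $L=\lceil\phi^{-2}\ln(1/\sigma)\rceil$. Add fewer than $L$ unused rows and split the data into $L$ consecutive blocks $(A_j,y_j)$ of $m+1$ rows each.

Rotate each block so that $y_j$ lies along the first axis. Call the first row of the rotated matrix $z_j$, and its other $m$ rows $B_j$. The vector $y$ is standard Gaussian and independent of $s$. Given $(s,y)$, all these rows are independent, with

$$z_j\sim\mathcal N(\|y_j\|s,\,I-ss^{\rm T}),\qquad\text{rows of }B_j\sim\mathcal N(0,\,I-ss^{\rm T}). \tag{5}$$

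This law is at most $\sigma^{-L}$ times the law in which every $z_j$ has covariance $I$. Use the latter law, and reveal $y$ and all $z_j$ for free. The positions are then independent, with weights $\exp(\gamma_i\|y\|z_c)$ in section $i$, where $z=\sum_j\|y_j\|z_j/\|y\|\sim\mathcal N(\|y\|s,I)$.

In each section, also reveal a uniform number between zero and the weight of the true position. The position is now uniform among the columns whose weight exceeds that number. Put

$$n_i=\lceil\exp(\lambda-M\gamma_i^2/2-\lambda^{7/8})\rceil .$$

With probability $1-o(1)$, we have $z_{c_i}\le\sqrt M\gamma_i+\lambda^{1/4}$. The number of other columns in the section above this level is binomial with mean much larger than $n_i$. Hence, with probability $1-o(1)$, all but $o(K)$ sections retain at least $n_i$ candidates.

In those sections, reveal a random set of exactly $n_i$ candidates containing the truth. In the others, enlarge the candidate set to size $n_i$. The posterior is at most $N^{o(K)}=\exp(o(M))$ times the uniform law $\pi$ on the product of these sets.

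From now on, head and tail columns mean these candidates. Let $N'$ be the number of tail columns, and let $\psi(q)=-\ln(1-q)-q$. With $\epsilon=\kappa\rho(1-\theta)/3$, (4) gives

$$N'\ge N^{b-\theta+2\epsilon},\qquad \sum_{i\in G}\ln n_i\ge\frac M2\big(\psi(q_G)+\kappa q_G\big)-o(M)\quad(G\subseteq H). \tag{6}$$

### B.3 Protocols

In a *protocol*, the blocks send public messages in a fixed order. A message of block $j$ is a function of $B_j$ and the earlier messages. For the transcript $T$, each event $\{T=\tau\}$ is thus a product of conditions $B_j\in R_{\tau,j}$. Passing the state from block to block turns a filter into a protocol with $pLS$ bits.

A *list* is a set $\mathcal C$ of tail columns. Write $J(\mathcal C)=\{i\notin H:c_i\in\mathcal C\}$.

**Proposition 1.** *Let $\phi$ be sufficiently small in terms of $\theta,b,\alpha$. Let $s\sim\pi$, and let the $B_j$ follow (5). Suppose that a protocol with $N^{b+o(1)}$ bits outputs a list $\hat{\mathcal C}$ of size at most $K\ln N$. For every sequence $t=o(M)$ and all large $N$,*

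$$P\{|J(\hat{\mathcal C})|\ge\phi K\}\le\exp(-t).$$

This implies both lower bounds. Let $\hat{\mathcal C}$ hold the $\lfloor K\ln N\rfloor$ tail columns where $|\hat s_c|$ is largest. If $\|\hat s-s\|^2\le D$, then $\|\hat s\|\le2$, so $\hat s_c=o(\gamma)$ on the other tail columns. Hence

$$D\ge(1-o(1))\gamma^2\big(K'-|J(\hat{\mathcal C})|\big).$$

For small $\phi$ this forces $|J(\hat{\mathcal C})|\ge\phi K$. Proposition 1 holds for arbitrary sequences of protocols, so it is uniform in the revealed information. Choose $t$ to dominate the $o(M)$ loss in Section B.2.

## Appendix C: What One Block Can Convey

Let $P_0$ be the law under which $s\sim\pi$ and the $B_j$ are standard Gaussian and independent of $s$. Define

$$\Lambda_{j,G}=(1-q_G)^{-m/2}\exp\Big(-\frac{\|B_js_G\|^2}{2(1-q_G)}\Big),\qquad \Lambda_j(s)=\Lambda_{j,[K]}\le\sigma^{-m}.$$

Then $dP/dP_0=\prod_j\Lambda_j(s)$. For $G\subseteq G'$, integrating $\Lambda_{j,G'}$ over the columns $c_i$ with $i\in G'\setminus G$ gives $\Lambda_{j,G}$.

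Fix $t=o(M)$. Since $K=o(m)$, the sample covariance of each block on the support is within $o(1)$ of $I-ss^{\rm T}$ in operator norm, except with probability $\exp(-t)/2$. On this *typical event*, for all $j$ and $G$,

$$\|B_js_G\|^2\le2mq_G,\qquad \|B_js_G\|^2=mq_G(1-q_G)+o(M),\qquad \ln\Lambda_{j,G}=\frac m2\psi(q_G)+o(M). \tag{7}$$

A *report* of block $j$ is a triple $W=(\mathcal C,u,d)$. Here $\mathcal C$ is a list, and $u$ is zero or a point of a fixed $1/N$-net of the unit sphere in $\mathbb R^m$. The vector $d$ is $B_j^{\rm T}u$ rounded to integers in $[-N,N]$. A report has $O(N\ln N)$ bits. A *rule* computes a report from $(T,B_j)$.

Given a rule and values $(\tau,w)$, let $R=\{B_j\in R_{\tau,j}:W(\tau,B_j)=w\}$. Let $B_j^{\mathcal C}$ consist of the head columns and the columns in $\mathcal C$. Define

$$f(s)=E_0[\Lambda_j(s)\mid B_j\in R,\ B_j^{\mathcal C}].$$

With $G=H\cup J(\mathcal C)$, call the report *valid* if

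$$\ln f(s)\le\ln\Lambda_{j,G}+\frac{\langle u,B_js_G\rangle^2}{2(1-q_G)}+\phi^2m. \tag{8}$$

Thus the unlisted coefficients act as Gaussian noise, except in the single direction $u$.

**Lemma 1.** *Let $T$ have $N^{b+o(1)}$ bits, let $\mathcal C_0$ be a list determined by $T$, and let $t=o(M)$. For large $N$, there is a family of at most $\exp(K)$ rules for block $j$ such that, with probability at least $1-\exp(-t)$, one of them gives a valid report. All their lists satisfy $\mathcal C\supseteq\mathcal C_0$ and $|\mathcal C\setminus\mathcal C_0|\le N^{b-\theta+\epsilon}$.*

**Proof.** Let $\mathcal B$ be a subset of the typical event with $P(\mathcal B)\ge\exp(-t)/2$, and let $Q=P(\cdot\mid\mathcal B)$. We construct $\exp(o(K))$ rules, one of which is valid with $Q$-probability at least a positive constant. Applying this $O(t+1)$ times to the event not yet covered proves the lemma.

Expectations without a subscript are under $Q$. Set

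$$k=\lceil N^{b-\theta+\epsilon/4}\rceil,\qquad p_*=N^{2\theta-b-\epsilon/2},\qquad r=\lfloor K/\ln^3N\rfloor .$$

Then $p_*\to0$ and $p_*/r=o(1/k)$.

*Step 1: pinning.* Start with the information $(T,B_j)$ and the list $\mathcal C_0$. Perform up to $\lceil\ln N\rceil$ stages of the following form.

Let $\mathcal C'$ be the present list, and put $G'=H\cup J(\mathcal C')$ and $\xi=B_js_{G'}$. Reveal $|J(\mathcal C')|$, which determines $e_0=1-q_{G'}$. Then reveal the positions in independent uniformly chosen tail sections, one at a time.

The vector $Y=(\xi/\sqrt m,s)$ has squared norm at most 2, and its conditional means form a martingale. So there is a deterministic number of positions, less than $r$, after which the next increment has mean square at most $2/r$. Stop there and call the information $\mathcal F$. Let $p_c=Q(s_c\ne0\mid\mathcal F)$. End the stage by adding all tail columns with $p_c>p_*$, obtaining a list $\mathcal C$. At most $K/p_*$ columns are added.

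In some stage the added columns carry expected energy at most $1/\ln N$. Use that stage. Let $u$ be the net point closest to the direction of $\bar\xi=E[\xi\mid\mathcal F]$. The revealed data take $\exp(o(K))$ values, and each value defines a rule.

Put $G=H\cup J(\mathcal C)$, $g=B_js_G$, $x=s-s_G$ and $e=\sigma^2+\|x\|^2=1-q_G$. By (7),

$$E\|g-\xi\|^2=o(m),\qquad e\le e_0,\qquad E(e_0-e)=o(1). \tag{9}$$

The next revealed position would equal $c$ with probability $p_c/K'$. Since $\gamma^2K'\le1$,

$$E\|{\rm Cov}(Y,x\mid\mathcal F)\|_F^2=E\sum_{c\notin\mathcal C}\gamma^2p_c^2\big\|E[Y\mid\mathcal F,s_c\ne0]-E[Y\mid\mathcal F]\big\|^2\le\frac{2p_*}r=o(1/k), \tag{10}$$

where the sum is over tail columns. Also $\|E[x\mid\mathcal F]\|^2\le p_*$. By Markov's inequality, the conditional versions of (9) and (10) hold with $Q$-probability $1-o(1)$.

*Step 2: change of measure.* Let $\mu_\tau(s)=\pi(s)\prod_{l\ne j}P(B_l\in R_{\tau,l}\mid s)$. For a fixed rule, define

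$$Z=\sum_s\mu_T(s)\Lambda_j(s),\qquad \bar Z=\sum_s\mu_T(s)f(s),\qquad \nu(s)=\mu_T(s)f(s)/\bar Z .$$

Then $P(s\mid T,B_j)=\mu_T(s)\Lambda_j(s)/Z$. The definition of $f$ gives $E_P[\bar Z/Z]=1$ and $E_P[1/f(s)]=1$.

Let $\varpi$ denote the revealed data. Summing over its values shows that each of

$$\bar Z/Z,\qquad 1/f(s),\qquad 1/P(\mathcal B,\varpi\mid T,B_j)$$

has $Q$-expectation at most $\exp(o(M))$. Consequently $E(\ln f(s))_-=o(M)$. Also, with $Q$-probability $1-o(1)$,

$$Q(s\mid\mathcal F)\,f(s)\le\exp(o(M))\,\nu(s)\Lambda_j(s)\quad\text{for all }s. \tag{11}$$

For signals $s^1,\dots,s^k$, define

$$I=E_0\Big[\prod_l\Lambda_j(s^l)\,\Big|\,B_j^{\mathcal C}\Big],\qquad \Xi=\sum_{s^1,\dots,s^k}\frac1I\prod_l\nu(s^l)\Lambda_j(s^l).$$

For fixed $(\varpi,\tau,w)$, the law $\nu$ depends only on $B_j^{\mathcal C}$, so $E_0\Xi=1$. There are $\exp(N^{b+o(1)})$ such triples, and the law of $B_j$ under $Q$ has density at most $2\exp(t)\sigma^{-m}$ relative to $P_0$. Hence $\Xi\le\exp(o(km))$ with $Q$-probability $1-o(1)$.

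Now draw $s^1,\dots,s^k$ independently from $Q(\cdot\mid\mathcal F)$. By (11) and Jensen's inequality,

$$k\,E[\ln f(s)\mid\mathcal F]\le E[\ln I\mid\mathcal F]+o(km). \tag{12}$$

*Step 3: the Gaussian integral.* Let $X=[x^1,\dots,x^k]$, $U=[g^1,\dots,g^k]$ and $\Sigma=\sigma^2I_k+X^{\rm T}X$. Integrating row by row gives

$$\ln I=-\frac m2\ln\det\Sigma-\frac12{\rm tr}(U\Sigma^{-1}U^{\rm T}).$$

Let $\tilde X$ be $X$ with $E[x\mid\mathcal F]$ subtracted from each column. By (10) and $p_*\to0$,

$$E\big[\|\tilde X^{\rm T}\tilde X-{\rm diag}(\|x^l\|^2)\|_F^2\,\big|\,\mathcal F\big]=o(k).$$

On positive semidefinite matrices, $\ln\det(\sigma^2I_k+\cdot)$ is $\sqrt k/\sigma^2$-Lipschitz in Frobenius norm. Since $X-\tilde X$ has rank one, interlacing shows that replacing $X$ by $\tilde X$ changes $\ln\det\Sigma$ by $O(\ln k)$. Therefore

$$E[\ln\det\Sigma\mid\mathcal F]\ge kE[\ln e\mid\mathcal F]-o(k).$$

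Next let $V$ have columns $(\xi^l-\bar\xi)/e_0$, and use

$${\rm tr}(U\Sigma^{-1}U^{\rm T})\ge2\,{\rm tr}(UV^{\rm T})-{\rm tr}(V\Sigma V^{\rm T}).$$

The off-diagonal entries of $\Sigma$ contribute $k(k-1)\|{\rm Cov}(\xi,x\mid\mathcal F)\|_F^2/e_0^2$ to the conditional mean of the last trace. This is $o(km)$ by (10). With (9), we obtain

$$\frac1kE[{\rm tr}(U\Sigma^{-1}U^{\rm T})\mid\mathcal F]\ge\frac{E[\|\xi-\bar\xi\|^2\mid\mathcal F]}{e_0}-o(m)\ge E\Big[\frac{\|g\|^2-\langle u,g\rangle^2}e\,\Big|\,\mathcal F\Big]-o(m).$$

Substitution in (12) shows that

$$\delta=\ln f(s)-\ln\Lambda_{j,G}-\frac{\langle u,g\rangle^2}{2e}$$

satisfies $E[\delta\mid\mathcal F]\le o(m)$ with $Q$-probability $1-o(1)$. Also $\delta\ge-(\ln f(s))_--m\ln(1/\sigma)$, and $E(\ln f(s))_-=o(m)$. Hence $Q(\delta\le\phi^2m)$ is bounded below by a positive constant. ∎

## Appendix D: Proof of Proposition 1

In this appendix, $C$ and $c_0>0$ depend only on $\theta,b,\alpha$, and not on $\phi,\sigma,L$. We apply Lemma 1 and the typical event with $t'=t+K\sqrt{\ln N}=o(M)$.

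### D.1 Counting large correlations

Given reports $W_1,\dots,W_L$, define for each tail column $c$

$$\omega_c=\exp\Big(\frac12\min\Big\{\sum_ld_{l,c}^2,\ 2\epsilon\ln N\Big\}\Big),\qquad \mathcal O=\Big\{c:\sum_ld_{l,c}^2>2\epsilon\ln N\Big\}.$$

Fix $u_1,\dots,u_L$. Given $s$, the weights outside the support are independent, are at most $N^\epsilon$, and have mean $N^{o(1)}$. By Chernoff's bound, their sum exceeds twice its mean with probability at most $\exp(-c_0N'N^{-\epsilon})$. By (6), $N'N^{-\epsilon}\ge KN^\epsilon\gg M\ln N$. We can thus take a union bound over the nets, and the support columns add at most $KN^\epsilon\le N'$. Except with probability $\exp(-M)$, all choices of reports satisfy

$$\sum_c\omega_c\le N'N^{o(1)},\qquad |\mathcal O|\le N'N^{-\epsilon+o(1)}. \tag{13}$$

### D.2 Following the protocol

The following procedure is used only in the analysis, and it may look at $s$. It keeps a common list $\mathcal C_0$, initially empty, and one current report $W_l=(\mathcal C_l,u_l,d_l)$ for each block. The initial reports $(\emptyset,0,0)$ are valid.

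After each original message, say from block $j$, carry out the steps below. After the last message, first add $\hat{\mathcal C}$ to $\mathcal C_0$.

1. Replace $W_j$ by a valid report from the family that Lemma 1 gives for the present transcript and $\mathcal C_0$.
2. Let $\mathcal C^*=\mathcal O\cup\bigcup_l\mathcal C_l$. If $|J(\mathcal C^*)|\ge\phi K$, halt.
3. If $|J(\mathcal O\setminus\mathcal C_j)|\ge\phi^2K$, *publish* all current reports by appending them to the transcript. Add $\mathcal O$ to $\mathcal C_0$ and return to step 1.
4. Otherwise *accept* $W_j$, set $E_j=J(\mathcal O\setminus\mathcal C_j)$, and resume the original protocol.

Each publication adds at least $\phi^2K$ true positions to $\mathcal C_0$, so there are at most $\phi^{-2}$ publications.

Call *record* the present time, the times of the publications, and the rules behind all published and current reports. There are $\exp(O(K))$ records. For each fixed record, the transcript comes from an ordinary protocol with $N^{b+o(1)}$ bits. By a union bound, step 1 is always possible except with probability $\exp(O(K)-t')$.

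If $|J(\hat{\mathcal C})|\ge\phi K$, the procedure halts. It remains to show that halting, together with (7) and (13), has probability $\exp(-\Omega(M))$.

Let $j_0$ be the active block at the halt. Below, $l$ ranges over the other blocks. Each of them has an accepted report, with $E_l=\emptyset$ for an initial report. Since acceptance it has sent only copies of that report. Its function $f_l$ is therefore unchanged, and (8) still holds.

The sets $J_l=J(\mathcal C_l)$ have a union of size less than $\phi K$, because the previous check did not halt. Choose $J$ of size $\lceil\phi K\rceil$ with $\bigcup_lJ_l\subseteq J\subseteq J(\mathcal C^*)$. By (6) and (13),

$$|\mathcal C^*|\le N'N^{-\epsilon+o(1)}. \tag{14}$$

### D.3 Bounding the likelihood

Put $g_l=B_ls_{H\cup J_l}$ and $\beta_l=\langle u_l,g_l\rangle$. For each tail section $i$, let $\tilde d_i$ have coordinates $d_{l,c_i}\mathbf 1\{i\notin J_l\cup E_l\}$. Then

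$$\|\tilde d_i\|^2\le2\ln\omega_{c_i}\le2\epsilon\ln N .$$

To see this, consider the most recently accepted report that contributes to $\tilde d_i$. At its acceptance, all the other contributing reports were already current, and $c_i\notin\mathcal O$.

By (7), $\|B_ls\|\le2\sigma\sqrt m$ and $\|B_ls_{E_l}\|\le C\phi\sqrt m$. Rounding contributes $O(\sqrt K)$ per block. Hence

$$\Big\|\beta+\gamma\sum_{i\notin H}\tilde d_i\Big\|\le C\phi\sqrt M .$$

The terms with $i\in J$ also have total norm at most $C\phi\sqrt M$. Let $\Omega=\prod_{i\notin H\cup J}\omega_{c_i}$ and $e_*=\gamma^2(K'-|J|)\ge\rho/2$. The Cauchy–Schwarz inequality gives

$$\|\beta\|\le\sqrt{2e_*\ln\Omega}+C\phi\sqrt M .$$

For $G\subseteq H$, write $\Lambda^G=\prod_l\Lambda_{l,G\cup J_l}$. We have $1-q_{H\cup J_l}\ge e_*$ and $\ln\Lambda_{j_0}\le m\ln(1/\sigma)\le\phi^2M$. So (8) yields

$$\Lambda_{j_0}\prod_lf_l\le\Omega\,\Lambda^H\exp\big(C\phi\sqrt M\|\beta\|+2\phi^2M\big). \tag{15}$$

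Fix the record, $j_0$, $J$ and the sets $J_l$. There are $\exp(O(K))$ choices. Let $\mathcal A$ be the event that (14) holds and $c_i\in\mathcal C^*$ for all $i\in J$. Let $\mathcal T$ be the event that (7) holds for all $l$ and all sets $G\cup J_l$ with $G\subseteq H$. Let $\mathcal E$ be the event that $\mathcal A$, $\mathcal T$, (13) and (15) hold, and that $J(\mathcal C_l)=J_l$ for all $l$.

The event $\mathcal E$ is determined by $s$, the transcript, the reports, $B_{j_0}$ and the matrices $B_l^{\mathcal C_l}$. By the product structure of transcripts,

$$P(\mathcal E)=E_0\Big[\mathbf 1_{\mathcal E}\,\Lambda_{j_0}\prod_lf_l\Big].$$

Under $P_0$, the signal is independent of all lists and reports. By (13) and the inequality of arithmetic and geometric means, $\Omega$ integrates to at most $\exp(o(M))$ over the positions outside $H\cup J$. The same inequality and (14) give

$$P_0(\mathcal A)\le\exp\big(-\epsilon\phi K\ln N+o(M)\big)\le\exp(-c_0\phi M).$$

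For a constant $\Delta\in(0,1)$, define the following averages over the head positions:

$$Z_1=E_{s_H}[\mathbf 1_{\mathcal T}\Lambda^H],\qquad Z_2=E_{s_H}\big[\mathbf 1_{\mathcal T}\Lambda^H\mathbf 1\{\|\beta\|>\Delta\sqrt M\}\big].$$

On $\mathcal T$ we have $\|\beta\|\le\sqrt M$. By (15) and the Cauchy–Schwarz inequality,

$$P(\mathcal E)\le\exp(2\phi^2M+o(M))\Big[\exp(C\phi\Delta M)\sqrt{P_0(\mathcal A)\,E_0Z_1^2}+\exp(C\phi M)\sqrt{E_0Z_2^2}\Big]. \tag{16}$$

### D.4 Two second moments

Take two independent heads, marking the second with a prime. They agree exactly on $G\subseteq H$ with probability at most $\prod_{i\in G}n_i^{-1}$. Given the positions, $\Lambda^H(\Lambda^H)'/\Lambda^G$ is a probability density relative to $P_0$. Call the resulting law $P_G$.

On $\mathcal T$, since $1-q_G-q_J\ge\rho/2$,

$$\ln\Lambda^G\le\frac M2\psi(q_G+q_J)+o(M)\le\frac M2\psi(q_G)+C\phi(q_G+\phi)M+o(M).$$

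For small $\phi$, (6) now bounds the contribution of $G$ to $E_0Z_1^2$ by

$$\exp\big(-\kappa q_GM/4+C\phi^2M+o(M)\big). \tag{17}$$

There are at most $2^K=\exp(o(M))$ sets $G$, so

$$E_0Z_1^2\le\exp(C\phi^2M+o(M)).$$

For $Z_2$, let $g$ be the concatenation of the $g_l$. Cover the directions of $\beta$ by at most $5^L$ caps of radius $1/2$. One cap carries at least a fraction $5^{-L}$ of $Z_2$. On it, $g$ has component at least $\Delta\sqrt M/3$ along one fixed unit vector.

Two independent samples from this part satisfy $E\langle g,g'\rangle\ge\Delta^2M/9$. Since $\|g\|^2\le M$, they satisfy $\langle g,g'\rangle\ge\Delta^2M/18$ with probability at least $\Delta^2/18$. Thus

$$Z_2^2\le\frac{18\cdot25^L}{\Delta^2}\,E_{s_H,s'_H}\big[\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal T'}\Lambda^H(\Lambda^H)'\,\mathbf 1\{\langle g,g'\rangle\ge\Delta^2M/18\}\big].$$

The right side no longer involves the data-dependent vectors $u_l$.

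Under $P_G$, the pairs of corresponding coordinates of $g$ and $g'$ are independent centered Gaussians with variances at most 1. In block $l$, put $q=q_{G\cup J_l}$. The common part of a pair has variance $q(1-q)$. Given that part, the two coordinates are independent, and their common mean is that part times $(1-q_{H\cup J_l})/(1-q)\le1$. Their covariance is therefore at most $q\le q_G+C\phi$.

Take $C\phi\le\Delta^2/72$. If $q_G\le\Delta^2/72$, Bernstein's inequality gives

$$P_G\{\langle g,g'\rangle\ge\Delta^2M/18\}\le\exp(-c_0\Delta^4M),$$

and this factor multiplies (17). If $q_G>\Delta^2/72$, then (17) already contains such a factor. Hence

$$E_0Z_2^2\le\exp\big(-c_0\Delta^4M+C\phi^2M+o(M)\big).$$

Substituting in (16) and adjusting the constants,

$$P(\mathcal E)\le\exp(o(M))\Big[\exp\big((C\phi+C\Delta-c_0)\phi M\big)+\exp\big((C\phi-c_0\Delta^4)M\big)\Big].$$

Choose $\Delta$ small, and then $\phi$ small. Both terms are $\exp(-\Omega(M))$, and they remain so after the union bound over $\exp(O(K))$ choices. Adding the exceptional probabilities $\exp(O(K)-t')$ and $\exp(-M)$ proves Proposition 1. ∎

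## References

[1] J. Jin, Y. Gu and S. Mei, "A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework," *IEEE J. Sel. Topics Signal Process.*, 4(2):409–420, 2010.

[2] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[3] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *COLT*, 2019.

[4] A. Juditsky, A. Kulunchakov and H. Tsyntseus, "Sparse recovery by reduced variance stochastic approximation," arXiv:2006.06365.

[5] P. Rossi, Y. Kabashima and J. Inoue, "Online compressed sensing," arXiv:1509.05108.

[6] A. Manoel, F. Krzakala, E. Tramel and L. Zdeborová, "Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705.

[7] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, 2022.

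[8] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," *NeurIPS*, 2022.

[9] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[10] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," *COLT*, 2015.

[11] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544.

[12] OpenAI, "Posterior replicas and conditional information in Gaussian regression," preprint, github.com/openai/math, 2026.

[13] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[14] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

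[15] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[16] R. Raz, "A time-space lower bound for a large class of learning problems," *FOCS*, 2017.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[19] A. Joseph and A. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[20] C. Rush, A. Greig and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2017.

[21] J. Fan and J. Lv, "Sure independence screening for ultrahigh dimensional feature space," *J. R. Stat. Soc. B*, 2008.

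[22] D. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2012.

[23] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
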